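# The Price of Being Watched: Exact Regret Constants for Tsallis-INF against Oblivious and Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard analysis of reduced variance $1/2$-Tsallis-INF gives leading constant $1$, while its exact small gap constant on i.i.d. Bernoulli losses is $3/4$. We ask which property of i.i.d. losses accounts for the difference, and find that it is enough that they do not react to the learner. For every fixed number of arms and every fixed scale, the i.i.d. constant governs the relation between regret and exploration on every binary loss sequence chosen in advance. An adversary who watches the actions raises $3/4$ to exactly $15/16$ if one arm must stay best in every round, and to exactly $1$ otherwise. For plain importance weighting, with arbitrary losses in $[0,1]$, the three constants are $3$, $15/4$ and $4$. The oblivious bound comes from an entropy budget for the estimated gap and a Cramér–Rao inequality. All constants are obtained by taking the horizon limit before the gap limit.

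## 1 Introduction

The logarithmic guarantee of Tsallis-INF rests on an inequality that needs no stochastic assumption. If arm $i$ is pulled $N_i$ times in expectation, then up to lower order terms

$$R_T\le\sum_{i\ne1}\sqrt{C\,N_i\log T}.\tag{1}$$

Together with the self-bounding constraint $R_T\ge\sum_i\Delta_iN_i$, this gives $R_T\lesssim C\sum_i\Delta_i^{-1}\log T$. At the standard scales the known constants are $C=1$ for the reduced variance estimator (RV) and $C=4$ for plain importance weighting (IW) (Zimmert & Seldin, 2021; Masoudian & Seldin, 2021).

Anonymous (2027) computed the exact small gap constant on i.i.d. Bernoulli instances. It is $3/4$ for RV and at most $3$ for IW. That calculation uses the invariant law of a Markov process, and a general loss sequence has no such law. Is the missing quarter a reward for stationarity, slack in the proof of (1), or something else?

We show that it measures what the environment gains by seeing the learner's actions. Let $\eta_t=c/\sqrt t$ and $v=c^2\sigma^2/4$, where $\sigma^2=1/4$ for RV and $\sigma^2=1$ for IW. On binary losses the best constants in (1) are as follows.

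| Environment | Exact constant | RV, $c=4$ | IW, $c=2$ |
|---|---|---|---|
| Oblivious | $C_{\rm obl}=(2+v)(2+2v)/c^2$ | $3/4$ | $3$ |
| Adaptive, arm 1 best in every round | $C_{\rm ord}=(2+v)(2+3v)/c^2$ | $15/16$ | $15/4$ |
| Adaptive | $C_{\rm ad}=(2+2v)^2/c^2$ | $1$ | $4$ |

The first row is the main result. A sequence chosen in advance may use oscillating gaps, sudden bursts, changes of sign, or periods of low variance. None of these improves on i.i.d. losses. The last row shows that the constant of Zimmert and Seldin is nevertheless sharp under the hypothesis their proof uses.

The difficulty is to control the law of the estimated gap under an arbitrary drift. We track its differential entropy, which a drift fixed in advance cannot change. The true law has atoms, so we run this argument on a lognormal comparison chain and transfer the result one round at a time. The transfer needs an almost monotone cumulative gap. We prove that logarithmic exploration forces this property.

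## 2 Related Work and Scope

Zimmert & Seldin (2021) introduced the self-bounding regime and analyzed both estimators; RV is due to Zimmert & Lattimore (2019). Masoudian & Seldin (2021) improved the argument of the logarithm and kept the leading constant. Their definition of the regime asks the constraint to hold for every algorithm, but their proofs use it only for Tsallis-INF. We adopt the latter form. Proposition 1 treats gaps that are bounded below in every round, which includes the stochastically constrained adversaries of Wei & Luo (2018).

The closest work is Anonymous (2027), which obtains the value $C_{\rm obl}$ for i.i.d. Bernoulli arms. For RV it assumes $c^2(1/2-\mu_1)<2$. We borrow its comparison potential and its view of regret as a harmonic average of a scaled gap. Riou & Honda (2026) identify the exact IW coefficient for two i.i.d. arms through a piecewise deterministic limit. Zhan et al. (2026) use a diffusion model of the same gap to study identification error. All three papers concern i.i.d. losses.

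Auer & Chiang (2016) show that logarithmic stochastic regret is incompatible with optimal expected regret against adaptive adversaries. Our separation concerns pseudo regret and one fixed learner. Pogodin & Lattimore (2019) show that importance weighted FTRL can be misled with constant probability, and Lemma 5 uses an event of a similar kind.

The analytic tools are classical: de Bruijn's identity (Stam, 1959), Lindeberg's replacement method, and verification by smooth fit in singular control (Karatzas, 1983). The principle that entropy separates open loop control from feedback appears in Touchette & Lloyd (2000).

| Question | Earlier results | Result proved here |
|---|---|---|
| Oblivious losses | Upper bounds $1$ and $4$; exact i.i.d. value | The i.i.d. value is the worst case |
| Adaptive losses | Upper bounds $1$ and $4$ | Matching lower bound at every scale |
| Adaptive, fixed best arm | The same upper bounds | Exact intermediate constant |
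| I.i.d. Bernoulli, RV | Admissible means | All means |

## 3 Setup and Assumptions

There are $K\ge2$ arms. The history $\mathcal F_{t-1}$ contains past actions, past losses, and a seed drawn by the environment before play. Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$. In round $t$ the loss vector $\ell_t\in[0,1]^K$ and the arm $I_t\sim p_t$ are conditionally independent. The pseudo regret is

$$R_T=\max_a\ \mathbb E\sum_{t\le T}(\ell_{t,I_t}-\ell_{t,a}).$$

Arm 1 is a reference arm and need not be best. Put $N_i=\sum_{t\le T}\mathbb Ep_{t,i}$ and $N=\sum_{i\ge2}N_i$.

### 3.1 The learner

Fix $c>0$ and put $\rho=c^2/4$. Starting from $\widehat L_0=0$, the learner minimizes $\langle p,\widehat L_{t-1}\rangle-(4/\eta_t)\sum_a\sqrt{p_a}$ over the simplex. For a normalizing scalar $z_t$,

$$p_{t,a}=\frac{t}{\rho G_{t,a}^2},\qquad G_{t,a}=\widehat L_{t-1,a}-z_t\ge\sqrt{t/\rho}.\tag{2}$$

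It then sets $\widehat L_t=\widehat L_{t-1}+\widehat\ell_t$, where

$$\widehat\ell_{t,a}=B_{t,a}+\frac{\mathbf 1\{I_t=a\}}{p_{t,a}}(\ell_{t,a}-B_{t,a}),\qquad B_{t,a}=b\,\mathbf 1\{p_{t,a}\ge\eta_t^2\}.$$

Here $b=0$ for IW and $b=1/2$ for RV. An arm is *active* if $B_{t,a}=b$. Inactive arms occur only for RV, exactly when $G_{t,a}>t/(2\rho)$.

### 3.2 Environments and exact constants

For $i\ge2$ define

$$\delta_{t,i}=\mathbb E_t[\ell_{t,i}-\ell_{t,1}],\qquad u_{t,i}=\rho\,\mathbb E_t[(\ell_{t,i}-b)^2].$$

We assume $u_{t,i}\le v:=\rho\sigma^2$. For RV we take $\sigma^2=1/4$, which is no restriction. For IW we allow any $\sigma^2\in(0,1]$, and $\sigma^2=1$ is no restriction.

An environment is *oblivious* if, given the seed, the loss vectors are independent across rounds and independent of the learner's randomization. Every sequence drawn before play is oblivious, since it can serve as the seed. An environment is *ordered* if $\delta_{t,i}\ge0$ always, and *binary* if its losses lie in $\{0,1\}$.

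For a positive vector $\Delta=(\Delta_2,\dots,\Delta_K)$, put $H=\sum_i\Delta_i^{-1}$ and $\Delta_{\max}=\max_i\Delta_i$. A class $\mathcal E$ of environments has **exact constant** $C$ if the following two properties hold.

**(U)** For every $\varepsilon>0$ there is $A_\varepsilon$, independent of $\Delta$, such that for every $\Delta$, every $T\ge T_0(\varepsilon,\Delta)$ and every environment in $\mathcal E$,

$$2R_T\le\sum_{i\ge2}\Big(\Delta_iN_i+\frac{(C+\varepsilon)\log T}{\Delta_i}\Big)+A_\varepsilon\log T.\tag{3}$$

**(L)** For every $\varepsilon>0$ and every $\Delta$ with $\Delta_{\max}$ small enough, some binary environment in $\mathcal E$ satisfies, for all large $T$,

$$R_T\ge\sum_{i\ge2}\Delta_iN_i\qquad\text{and}\qquad R_T\ge(C-\varepsilon)H\log T.$$

In (3), $\Delta$ is a free parameter unrelated to the environment. Together the two properties give

$$\lim_{\Delta_{\max}\to0}\ \limsup_{T\to\infty}\ \sup\Big\{\frac{R_T}{H\log T}:\ \text{environments in }\mathcal E\text{ with }R_T\ge\sum_i\Delta_iN_i\Big\}=C.$$

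## 4 Oblivious asymptotics

**Theorem 1** (I.i.d. losses are least favorable). *Fix $K\ge2$ and $c>0$. For IW, let $\mathcal E$ consist of all oblivious environments. For RV, let it consist of all oblivious environments that are binary or ordered. Then $\mathcal E$ has exact constant*

$$C_{\rm obl}=\frac{(2+v)(2+2v)}{c^2}=\frac4{c^2}+\frac{3\sigma^2}2+\frac{c^2\sigma^4}8,$$

*and i.i.d. Bernoulli losses attain it.*

For RV this is the coefficient $4/c^2+3/8+c^2/128$ of Anonymous (2027). For IW it is that paper's $C_{\rm IW}(c,\sigma^2)$. Taking $\Delta_i=\sqrt{(C_{\rm obl}+\varepsilon)/n_i}$ in (3) gives the precise form of (1).

**Corollary 1** (Regret and exploration). *If an environment of Theorem 1 satisfies $N_i\le n_i\log T$ for all $i\ge2$ and all large $T$, then*

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{i\ge2}\sqrt{(C_{\rm obl}+\varepsilon)\,n_i}+A_\varepsilon.$$

The same constant applies to an adaptive environment that can never let the gaps fall below $\Delta$.

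**Proposition 1** (Gaps bounded below). *Fix $\varepsilon>0$ and let $\Delta_{\max}$ be small enough.*

*(a) If $\delta_{t,i}\ge\Delta_i$ always, then $\limsup_TR_T/\log T\le(C_{\rm obl}+\varepsilon)H$.*

*(b) If $\delta_{t,i}=\Delta_i$ and $u_{t,i}\ge v-\rho\Delta_{\max}$ always, then $\liminf_TR_T/\log T\ge(C_{\rm obl}-\varepsilon)H$.*

For RV, binary losses have $u_{t,i}=v$ whatever their means. The small gap constant therefore holds, for upper and lower horizon limits, without the condition $c^2(1/2-\mu_1)<2$. At the standard scale that condition excludes every $\mu_1\le3/8$.

## 5 Adaptive adversaries

An environment that sees past actions can compute $p_t$ and steer it toward a target. It raises the gap of arm $i$ when $p_{t,i}$ is too large and lowers the gap otherwise.

**Theorem 2** (Unrestricted feedback). *The class of all environments has exact constant $C_{\rm ad}=(2+2v)^2/c^2$.*

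The upper bound here is the argument of Zimmert & Seldin (2021) at a general scale. The lower bound is new. An ordered environment can push $p_{t,i}$ in only one direction, and this gives a third constant.

**Theorem 3** (Feedback with a fixed best arm). *The class of ordered environments has exact constant $C_{\rm ord}=(2+v)(2+3v)/c^2$.*

Thus $C_{\rm obl}<C_{\rm ord}<C_{\rm ad}$ at every scale. Since $c^2=4v/\sigma^2$, the respective optimal scales are given by $v=\sqrt2$, $2/\sqrt3$ and $1$. For RV the optimal values are

$$\frac{3+2\sqrt2}{8}\approx0.729,\qquad\frac{2+\sqrt3}{4}\approx0.933,\qquad1.$$

The standard scale $c=4$ is suboptimal on i.i.d. losses, but it is exactly optimal against an adaptive adversary.

## 6 Where the last quarter goes

This section is informal, and the proofs do not rely on it. Let $y$ be proportional to $\sqrt{tp_{t,i}}$, and let $\langle\cdot\rangle$ denote an average over randomness and logarithmic time. Regret is proportional to $\langle y\rangle$ and exploration to $\langle y^2\rangle$. The constant $C_{\rm ad}$ comes from $\langle y\rangle^2\le\langle y^2\rangle$. Equality requires $y$ to be constant, which feedback can arrange.

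An oblivious environment can only translate the law of $G=G_{t,i}$, and translation preserves entropy. Sampling noise changes this entropy at rate $v(\mathcal I-1)/2$ in logarithmic time, where $\mathcal I$ is the Fisher information of $\log G$. Since $G$ is of order $t$, its entropy grows at average rate at most $1$. Hence $\langle\mathcal I\rangle\le1+2/v$.

The Cramér–Rao inequality gives $\operatorname{Var}y\ge(\mathbb Ey)^2/\mathcal I$, and so

$$\frac{\langle y\rangle^2}{\langle y^2\rangle}\le\frac{\langle\mathcal I\rangle}{1+\langle\mathcal I\rangle}\le\frac{2+v}{2+2v}.$$

At $v=1$ this ratio is $3/4$. Equality holds when $y$ has a Gamma law of shape $1+2/v$. That is the law which Anonymous (2027) finds for i.i.d. losses.

## 7 Limitations

The constants describe exploration of order $\log T$, with the gaps tending to zero after the horizon limit. We do not make $A_\varepsilon$ or $T_0$ explicit, and we make no claim about the $\sqrt{KT}$ regime. The adaptive examples satisfy the self-bounding constraint for Tsallis-INF, but not for every algorithm.

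For RV, Theorem 1 omits sequences that are neither binary nor ordered. An active arm with loss exactly $1/2$ is estimated without noise, and our proof of Lemma 5 fails there. The constant for this larger class remains open.

## 8 Conclusion

The exact i.i.d. constant of Tsallis-INF is also its worst case constant over binary sequences chosen in advance. The learner's sampling noise keeps its probabilities dispersed, and the usual analysis discards that dispersion. An adversary who observes the actions can remove it, and then the usual constant is attained.

## Reproducibility statement

All proofs are in the appendices. The only imported results are the three facts stated at the start of Appendix C. No numerical evidence is used.

## AI use disclosure

This manuscript was produced by an AI system.

## Guide to the results and proofs

| Result | Proof location | Main ingredients |
|---|---|---|
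| Common reduction | Appendices A, B | FTRL potential, harmonic identity |
| Theorem 1 | Appendices C, D, E, G | Entropy budget, almost monotone gaps, replacement |
| Theorems 2 and 3 | Appendix F | Verification function, steering |
| Proposition 1 | Appendix G | Two test functions |

Throughout, $A$, $t_1$ and implied constants depend only on $K$, $c$, $\sigma$ and any displayed subscripts. The threshold $t_1$ is taken sufficiently large.

A round is *high* if $p_{t,1}\ge4/5$ and *low* otherwise. The expected number of low rounds is at most $5N$. When an arm $i\ge2$ is fixed we drop its index and write $D_t=\widehat L_{t-1,i}-\widehat L_{t-1,1}$. On a high round, (2) gives

$$\sqrt{t/\rho}\le G_{t,1}\le\min\{A\sqrt t,\ D_t\},\qquad G_t=D_t+G_{t,1}\le2D_t.\tag{4}$$

## A The FTRL potential

Put $w=\widehat\ell_t-b\mathbf 1$ and $I=I_t$. For $a\ne I$, we have $w_a=0$ if $a$ is active and $w_a=-1/2$ otherwise. For the played arm,

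$$|w_I|\le1/p_{t,I},\qquad w_I\ge-\max\{1/2,\ G_{t,I}/4\}.\tag{5}$$

The second bound holds because an active RV arm has $1/(2p)=\rho G^2/(2t)\le G/4$. In particular, $\mathbb E_t|D_{t+1}-D_t|\le3$. Unbiasedness gives $\mathbb E_t[D_{t+1}-D_t]=\delta_t$.

Define

$$\Phi_t(L)=L_1-\min_p\Big\{\langle p,L\rangle-2\sqrt{t/\rho}\sum_a\sqrt{p_a}\Big\}-2\sqrt{t/\rho},\qquad\Phi_t=\Phi_t(\widehat L_{t-1}).$$

Testing the vertices of the simplex shows that $\Phi_t(L)\ge L_1-\min_aL_a$. Set

$$R^1_T=\sum_{i\ge2}\sum_{t\le T}\mathbb E[p_{t,i}\delta_{t,i}],\qquad S_i=\sum_{t\le T}\mathbb E\,\frac{1+u_{t,i}}{\rho G_{t,i}}.$$

The next lemma is the usual stability and penalty bound, with the second moments retained.

**Lemma 1** (Regret decomposition). *For $T\ge2$,*

$$R_T^1\le R_T\le R^1_T+\mathbb E\Phi_{T+1}\le\sum_{i\ge2}S_i+A(\log T+\sqrt N).$$

*Proof.* The first two inequalities follow from $R_T-R_T^1=\max_a\mathbb E[\widehat L_{T,1}-\widehat L_{T,a}]$. For the third, rounds $t<t_1$ contribute $O(1)$ because $\Phi_t$ is Lipschitz. Take $t\ge t_1$ and drop the time index from $p$ and $G$.

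*Stability.* The potential ignores multiples of $\mathbf 1$, so we follow it along $\widehat L_{t-1}+sw$ for $0\le s\le1$. The normalizer moves at speed $\sum_a\pi_a(s)w_a$, where $\pi_a=p_a^{3/2}/\sum_{a'}p_{a'}^{3/2}\le\sqrt K\,p_a$. While $G_I(s)\ge G_I/2$, this speed is at most $1/2+4\sqrt K$ in absolute value. By (5) and continuity, for all $a$ and $s$,

$$G_a(s)=G_a+sw_a+O(1)\ge G_a/2.$$

The first derivative of the potential at $s=0$ has conditional mean $-\sum_ip_i\delta_{t,i}$. The second derivative is $\min_x\sum_am_a(s)(w_a-x)^2$, where $m_a=2p_a/G_a$ and $m_a(s)\le8m_a(0)$.

Choose $x=0$. Unplayed inactive arms contribute $O(t^{-2})$, and $m_I(s)\le m_I(0)(1+A/(p_IG_I))$. The Taylor remainder, multiplied by the probability $p_I$, is therefore at most

$$\frac{(p_Iw_I)^2}{G_I}+\frac At.$$

If $I$ is active, then $p_Iw_I=\ell_{t,I}-b$. If it is inactive, then $1/G_I\le2\rho/t$. So each arm $i\ge2$ contributes at most $u_{t,i}/(\rho G_i)+A/t$.

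Arm 1 contributes at most $A(1-p_1)/\sqrt t$. On a low round this follows from the last display. On a high round, choose $x=w_1$ and use $|w_a-w_1|\le2$.

*Penalty.* For real $s\in[t,t+1]$ and fixed $L=\widehat L_t$,

$$\partial_s\Phi_s(L)=\frac{\sum_a\sqrt{p_a}-1}{\sqrt{\rho s}}\le\sum_{i\ge2}\frac1{\rho G_i},\qquad\partial_sG_i=\frac1{2s\sum_ap_a/G_a}\le\frac{KG_i}{2s}.$$

The increase from $t$ to $t+1$ is thus at most $\sum_{i\ge2}1/(\rho G_{t+1,i})+At^{-3/2}$.

Sum over $t$ and use $\sum_t\mathbb E(1-p_{t,1})/\sqrt t\le A(1+\sqrt N)$. ∎

Since $1/(\rho G)=\sqrt{p/(\rho t)}$, Cauchy–Schwarz gives $S_i\le A\sqrt{N_i\log T}$. Also $R_T^1\ge-N$. Applying the lemma at each horizon yields

$$R_T\le A\big(\sqrt{N\log T}+\log T\big),\qquad\mathbb E\Phi_t\le A\big(\min\{t,N\}+\log(t+1)\big)\quad(t\le T+1).\tag{6}$$

## B Harmonic averages of the scaled gap

Fix $i\ge2$ and $\beta>0$. Put

$$x_t=\frac{G_t}{\beta t},\qquad y_t=\frac1{x_t},\qquad\alpha_t=\frac{\delta_t}\beta,\qquad\langle X\rangle=\frac1{\log T}\sum_{t\le T}\frac{\mathbb EX_t}t.$$

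By (2),

$$\frac{N_i}{\log T}=\frac{\langle y^2\rangle}{\rho\beta^2},\qquad\frac{S_i}{\log T}=\frac{\langle(1+u)y\rangle}{\rho\beta},\qquad\frac{\sum_t\mathbb E[p_{t,i}\delta_t]}{\log T}=\frac{\langle\alpha y^2\rangle}{\rho\beta}.\tag{7}$$

Below, $o(\cdot)$ refers to $T\to\infty$ with the other parameters fixed. It is uniform over environments with $N\le\log^2T$. For these environments,

$$\sum_{t\le T}\mathbb P(t\text{ is low})/t\le A\log(N+2)=o(\log T).\tag{8}$$

**Lemma 2** (One step expansion). *Let $U\in C^2(0,\infty)$ have locally Lipschitz second derivative. Suppose $|U^{(j)}(g)|\le\lambda t/(g+\beta t)^{j+1}$ almost everywhere for $j=1,2,3$. On a high round $t\ge t_1$,*

$$\mathbb E_tU(D_{t+1})=U(D_t)+\delta_tU'(D_t)+\frac{u_t}{2t}D_t^2U''(D_t)+O(\lambda/t)+O_\beta(\lambda t^{-3/2}).$$

*Proof.* Write $D=D_t$ and $Z=D_{t+1}-D_t$. Arm 1 is active, so $Z=w_i$ if $I=i$, and $|Z|\le2$ otherwise. By (4) and (5), $Z\ge-D/2$ and $\mathbb E_t|Z|^3\le AD^4/t^2$.

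If $i$ is active, then $\mathbb E_tZ^2=u_tG_t^2/t+O(1)=u_tD^2/t+O(D/\sqrt t)$. If it is inactive, then $D\ge t/(4\rho)$, and both $\mathbb E_tZ^2$ and $u_tD^2/t$ are $O(D^3/t^2)$. Insert these estimates into Taylor's formula. ∎

Call $f\in C^2[0,\infty)$ a *test function* if $f''$ is Lipschitz and $|f^{(j)}(x)|\le A_f(1+x)^{-j-1}$ almost everywhere for $j=1,2,3$. Such an $f$ is bounded. With $y=1/x$ and $q(y)=-xf'(x)$, define

$$\mathcal L_uf=-xf'+\frac u2x^2f''=\Big(1+\frac u2\Big)q(y)+\frac u2\,yq'(y).\tag{9}$$

**Lemma 3** (Harmonic identity). *If $N\le\log^2T$ and $f$ is a test function, then*

$$\langle-\alpha f'(x)\rangle=\langle\mathcal L_uf(x)\rangle+O_f(\beta)+o(1),\qquad\langle x\rangle\le\langle\alpha\rangle+o(1).$$

*Proof.* Let $U_t(g)=f(g^+/(\beta t))$. Lemma 2 applies with $\lambda=A_f\beta$. With $x=g^+/(\beta t)$, we also have $U_{t+1}(g)-U_t(g)=-xf'(x)/t+O_f(t^{-2})$.

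The functions $f'$, $xf'$ and $x^2f''$ are bounded and Lipschitz. Using (4) to replace $D_t/(\beta t)$ by $x_t$, we obtain on high rounds

$$\mathbb E_tU_{t+1}(D_{t+1})-U_t(D_t)=\frac{\alpha_tf'(x_t)+\mathcal L_{u_t}f(x_t)+O_f(\beta)}t+O_{f,\beta}(t^{-3/2}).$$

On low rounds both sides are $O_{f,\beta}(1/t)$. Telescoping and (8) prove the first claim.

For the second, $\min_aG_{t,a}\le\sqrt{Kt/\rho}$ gives $G_t\le D_t+\Phi_t+A\sqrt t$. Moreover, $\sum_{t\le T}\mathbb ED_t/t^2=\sum_{t\le T}\mathbb E\delta_t/t+O(1)$, while $\sum_{t\le T}\mathbb E\Phi_t/t^2=o(\log T)$ by (6). ∎

**Reduction of property (U).** If $N>\log^2T$, then (6) implies (3) for large $T$. Otherwise $\sqrt N\le\log T$. Define

$$\varphi(u,y)=(1+u)y-\frac v4y^2,$$

and take $\beta=2\Delta_i/v$. Then (7) gives $2S_i=\Delta_iN_i+\frac{v}{\rho\Delta_i}\langle\varphi\rangle\log T$. By Lemma 1, property (U) holds with $C=v\Lambda/\rho$ once we show, for every $\varepsilon>0$, that

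$$\langle\varphi(u,y)\rangle\le\Lambda+\varepsilon+A_\varepsilon\beta+o(1)\qquad\text{whenever }N\le\log^2T.\tag{10}$$

The required values are

$$\Lambda_{\rm obl}=\frac{(1+v)(2+v)}{2v},\qquad\Lambda_{\rm ord}=\frac{(2+v)(2+3v)}{4v},\qquad\Lambda_{\rm ad}=\frac{(1+v)^2}v.$$

## C The entropy budget

Write $h$ for differential entropy and $\mathcal I$ for Fisher information. Let $Z$ have finite variance, and let $\zeta$ be an independent standard Gaussian. We use three facts.

1. For $\tau>0$, $\partial_\tau h(Z+\sqrt\tau\zeta)=\frac12\mathcal I(Z+\sqrt\tau\zeta)$. This Fisher information is finite and nonincreasing in $\tau$ (Stam, 1959).
2. If $Z$ has a density, then $h(Z)\le h(Z+\sqrt\tau\zeta)$ and $h(Z)\le\frac12\log(2\pi e\operatorname{Var}Z)$.
3. A $C^1$ function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ (Boucheron et al., 2013, Theorem 3.20).

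For $\theta\in(0,1)$ and $x=1/y$, put

$$\varphi_\theta(u,y)=\frac{\varphi(u,y)}{(1+\theta y)^2}=\frac{(1+u)x-v/4}{(x+\theta)^2}.$$

Since $\varphi$ is positive only for bounded $y$, we have

$$\varphi\le\varphi_\theta+A\theta,\qquad|\partial_x^j\varphi_\theta|\le A_\theta(1+x)^{-j-1}\quad(0\le j\le3,\ x\ge0).\tag{11}$$

Let $L\ge2$, and let $\mathcal B=\{n,\dots,n'-1\}$ satisfy $\sum_{t\in\mathcal B}1/t\le L$. Fix deterministic $d_t\in[0,1]$ and $u_t\in[0,v]$. With independent standard Gaussians $\zeta_t$, the comparison chain is

$$g_{t+1}=(g_t+d_t)\xi_t,\qquad\xi_t=e^{\sqrt{\tau_t}\zeta_t-\tau_t/2},\qquad\tau_t=u_t/t.$$

Define its reward and value by

$$Q_t(g)=\frac{\varphi_\theta(u_t,\beta t/g)}t,\qquad V_t(g)=\mathbb E\Big[\sum_{s=t}^{n'-1}Q_s(g_{s+1})\ \Big|\ g_t=g\Big].$$

**Lemma 4** (Block bound). *For every $g\ge0$, $V_n(g)\le\Lambda_{\rm obl}L+A_\theta L^{2/3}$.*

*Proof.* Each $g_{t+1}$ is affine in $g_n$, with a positive slope of mean one. By (11), $|V_n'|\le A_\theta/(\beta n)$. At a cost $A_\theta$ we may therefore draw $g_n$ uniformly from $[g+\beta n,\ g+2\beta n]$. Then $h(g_n)=\log(\beta n)$.

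*Entropy production.* Translation by $d_t$ preserves entropy. For a positive variable $X$, $h(X)=h(\log X)+\mathbb E\log X$. Facts 1 and 2 thus give, when $\tau_t>0$,

$$h(g_{t+1})-h(g_t)\ge\frac{\tau_t}2\big(\mathcal I(\log g_{t+1})-1\big).\tag{12}$$

For smooth bounded $\psi$ with bounded derivative, expanding $\mathbb E(\text{score}+\psi)^2\ge0$ and integrating by parts gives $\mathcal I\ge\mathbb E[2\psi'-\psi^2]$. Put $k=1+2/v$ and choose

$$\psi(z)=k-\frac y{1+\theta y},\qquad y=\beta te^{-z}.$$

Then $\psi'=y/(1+\theta y)^2$, so

$$2\psi'-\psi^2\ge P(y)-k^2,\qquad P(y)=\frac{2(k+1)y-y^2}{(1+\theta y)^2}.$$

Direct substitution gives

$$\varphi_\theta(u,y)=\Big(1-\frac uv\Big)\frac{y-vy^2/4}{(1+\theta y)^2}+\frac u4P(y),\qquad y-\frac{vy^2}4\le\frac1v\le\frac v4(k^2+1)=\Lambda_{\rm obl}-\frac12.$$

Combining these relations with (12) yields

$$\mathbb EQ_t(g_{t+1})\le\frac{\Lambda_{\rm obl}-1/2}t+\frac{h(g_{t+1})-h(g_t)}2.\tag{13}$$

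This also holds when $u_t=0$, since the entropy is then unchanged.

*Terminal entropy.* Because the $d_s$ are nonnegative, $0\le\partial\log g_{t+1}/\partial\zeta_s\le\sqrt{\tau_s}$. Varying $g_n$ over its range changes $\log g_{t+1}$ by at most $\log2$. Fact 3 gives $\operatorname{Var}\log g_{t+1}\le vL+1$.

Let $t^*$ be the last $t\in\mathcal B$ with $\mathbb E\log(g_{t+1}/(\beta t))\le L^{2/3}$, or $t^*=n-1$ if there is none. Fact 2 and $\log(n'/n)\le L$ give

$$h(g_{t^*+1})-h(g_n)\le L+AL^{2/3}.$$

Summing (13) up to $t^*$ therefore gives at most $\Lambda_{\rm obl}L+AL^{2/3}$.

For $t>t^*$, Chebyshev's inequality shows that $\log(g_{t+1}/(\beta t))\le L^{2/3}/2$ has probability at most $AL^{-1/3}$. By (11), $\mathbb EQ_t(g_{t+1})\le A_\theta L^{-1/3}/t$. These rounds add at most $A_\theta L^{2/3}$. ∎

## D Logarithmic exploration forces almost monotone gaps

Condition on the seed, so that $\delta_t$ and $u_t$ are deterministic. For binary RV environments, condition on the entire loss sequence. It suffices to prove (3) conditionally, because its right side is affine in the $N_i$ and $R_T$ is at most the mean of the conditional pseudo regrets.

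Put $\Gamma_t=\sum_{s<t}\delta_s$. Then $D_t-\Gamma_t$ is a martingale. The amount by which the cumulative gap has fallen from its maximum is

$$e_t=\max_{s\le t}(\Gamma_s-\Gamma_t).$$

**Lemma 5** (Almost monotone gaps). *In the environments of Theorem 1, for $0<\kappa\le\min\{1,1/\rho\}$ and $t\le T$,*

$$e_t\le12\kappa t+A_\kappa(N+\log T).$$

*Proof.* Ordered environments have $e_t=0$. In the other cases, since $e_t\le t$, we may assume that $t$ exceeds $N+1$ by a sufficiently large factor depending on $\kappa$. Fix $s<t$ with $\Gamma_s-\Gamma_t>12\kappa t$.

Let $F$ be the event that

$$D_r+\Gamma_s-\Gamma_r\le12\kappa t\qquad\text{for some }r\in[s,t].$$

Optional stopping at the first such $r$, followed by (6), gives

$$\mathbb P(F)\,(\Gamma_s-\Gamma_t-12\kappa t)\le\mathbb ED_t^-\le\mathbb E\Phi_t\le A(N+\log T).$$

It remains to bound $\mathbb P(F)$ below by a positive constant depending on $\kappa$.

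Realize the draws so that $I_r=i$ exactly when $X_r<p_{r,i}$, with independent uniform variables $X_r$. Let $E_1$ be the event that $X_r\ge1/(\rho\kappa^2t)$ for all $r<t$ in the IW case, and for all $r<t$ with $\ell_{r,i}=1$ in the RV case. Then $\mathbb P(E_1)\ge e^{-2/(\rho\kappa^2)}$. On $E_1$, a pull of $i$ in one of these rounds requires, by (2),

$$D_r<G_r<\kappa t\qquad\text{and}\qquad1/p_{r,i}<\kappa t.\tag{14}$$

*IW.* Only pulls of $i$ can increase $D$. So $D_s\le2\kappa t$ on $E_1$, and $E_1\subset F$.

*RV with binary losses.* Call a round $r\in[s,t)$ *open* if $\ell_{r,i}=0$ and arm $i$ is active. Consider $X_r$ in the first $\lceil\kappa t\rceil$ open rounds, padding with fresh uniform variables if there are fewer. Let $E_2$ be the event that at least $n_\kappa$ of these values are below $c^2/t$, where $n_\kappa$ is chosen below.

Openness is predictable, and $E_1$ concerns a disjoint deterministic set of rounds. Given $E_1$, the count is therefore binomial with parameters $\lceil\kappa t\rceil$ and $c^2/t$. For large $t$, this bounds $\mathbb P(E_1\cap E_2)$ below by some $\pi_\kappa>0$.

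Let $E_0$ be the event

$$\sum_{r<t}\big(|\widehat\ell_{r,1}-\ell_{r,1}|+\mathbf 1\{r\text{ is low}\}\big)\le\kappa t.$$

Markov's inequality gives $\mathbb P(E_0^c)\le7N/(\kappa t)\le\pi_\kappa/2$. We show that $E_0\cap E_1\cap E_2\subset F$, and work on this intersection from now on.

By (14), every $\widehat\ell_{r,i}$ with $r<t$ is at most $\kappa t$. If $r<s$ and $D_r>s/(2\rho)+\kappa t$, then arm $i$ is inactive and $\widehat\ell_{r,i}=0$. Considering the last visit below this level gives

$$D_s\le s/(2\rho)+3\kappa t.$$

Let $s'$ be the first time after $s$ with $\Gamma_{s'}\le\Gamma_s-9\kappa t$. Suppose that $F$ fails. Then $D_r>\kappa t$ throughout $[s,s']$, so no round in $[s,s')$ pulls $i$ with loss one. In these rounds $\widehat\ell_{r,i}\le1/2$, and $\widehat\ell_{r,i}\le\ell_{r,i}$ unless $r$ is open.

We claim that $[s,s')$ contains at least $\lceil\kappa t\rceil$ open rounds. Otherwise,

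$$D_r\le\frac s{2\rho}+\frac92\kappa t+\Gamma_r-\Gamma_s\qquad(s\le r\le s').$$

By (4), arm $i$ is then active in every high round of this interval with $\Gamma_r<\Gamma_s-5\kappa t$. Now $\Gamma$ falls only when $\ell_{r,i}=0$, and by at most one per round. Hence at least $4\kappa t-1$ rounds have both $\Gamma_r<\Gamma_s-5\kappa t$ and $\ell_{r,i}=0$. At most $\kappa t$ of them are low, and the rest are open. This contradiction proves the claim.

An open round has $p_{r,i}\ge c^2/t$. By $E_2$, arm $i$ is pulled in at least $n_\kappa$ open rounds before $s'$. Each such pull gives $\widehat\ell_{r,i}\le1/2-\rho\kappa^2t/2$, because $G_r>\kappa t$. Thus $D_{s'}\le At-n_\kappa\rho\kappa^2t/2$. This is negative for large $n_\kappa$, contradicting $D_{s'}>\kappa t$. ∎

Suppose $N\le\log^2T$. Use $e_t\le t$ up to time $\log^3T$, apply Lemma 5 afterward, and let $\kappa\downarrow0$. We obtain

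$$\sum_{t\le T}e_t/t^2=o(\log T).\tag{15}$$

## E Transfer to the exact learner

We now prove (10) with $\Lambda=\Lambda_{\rm obl}$. Put $\bar D_t=D_t+e_t$. Its conditional drift is the deterministic number

$$d_t=\delta_t+e_{t+1}-e_t=(\delta_t-e_t)^+\in[0,1].$$

On a block $\mathcal B$, use these $d_t$ and the environment's $u_t$ in the comparison chain. Let $W_t=Q_t+V_{t+1}$. Extend $Q_t$, $V_t$ and $W_t$ to negative arguments by their values at zero. Write $O_*$ for $O_{L,\theta,\beta}$.

**Derivatives.** For $s\ge t$ in the block, $g_{s+1}=Mg_{t+1}+Y$. Here $Y\ge0$, and $M$ is lognormal with mean one and logarithmic variance at most $vL$. With $\mu=Mt/s$ and $x\ge0$,

$$\mu^j(1+x\mu)^{-j-1}\le(\mu^j+\mu^{-1})(1+x)^{-j-1}.$$

Since $1\le s/t\le e^L$, differentiation under the expectation and (11) give

$$|W_t^{(j)}(g)|\le A_{L,\theta}\,\frac{\beta t}{(g+\beta t)^{j+1}}\qquad(g\ge0,\ 1\le j\le3).\tag{16}$$

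**One step of the comparison chain.** We have $V_t(g)=\mathbb EW_t((g+d_t)\xi_t)$. The multiplier satisfies $\mathbb E\xi_t=1$, $\operatorname{Var}\xi_t=\tau_t+O(t^{-2})$ and $\mathbb E[|\xi_t-1|^3\max\{1,\xi_t^{-3}\}]=O(t^{-3/2})$. Taylor's formula and (16) give, uniformly in $g\ge0$,

$$V_t(g)=W_t(g)+d_tW_t'(g)+\frac{u_t}{2t}g^2W_t''(g)+O_*(t^{-3/2}).\tag{17}$$

**One step of the learner.** On a high round, apply Lemma 2 to $U(g)=W_t(g+e_{t+1})$ with $\lambda=A_{L,\theta}\beta$. Expand about $\bar D_t$, using $|e_{t+1}-e_t|\le1$. The first order terms combine to $d_tW_t'(\bar D_t)$. By (16), replacing $D_t^2$ by $\bar D_t^2$ in the second order term costs $O_*(e_t/t^2)$. Comparison with (17) gives

$$\mathbb E_tW_t(\bar D_{t+1})\le V_t(\bar D_t)+\frac{A_{L,\theta}\beta}t+O_*(\epsilon_t),\qquad\epsilon_t=t^{-3/2}+\frac{e_t}{t^2}+\frac{\mathbf 1\{t\text{ is low}\}}t.\tag{18}$$

This also holds on low rounds, because $W_t$ is $O_*(1/t)$-Lipschitz and $|V_t-W_t|=O_*(1/t)$.

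The reward $Q_t$ is $O_*(1/t)$ in size and $O_*(t^{-2})$-Lipschitz. On high rounds, $\mathbb E_t|\bar D_{t+1}-G_t|\le A\sqrt t+e_t$. Therefore

$$\mathbb E_tQ_t(\bar D_{t+1})=\varphi_\theta(u_t,y_t)/t+O_*(\epsilon_t).\tag{19}$$

**Completion of the upper bound in Theorem 1.** Partition $[t_1,T]$ into at most $1+(1+\log T)/(L-1)$ blocks of harmonic length at most $L$. Telescope (18) on each block and apply Lemma 4. By (8) and (15), $\sum_t\mathbb E\epsilon_t=o(\log T)$. Equations (11) and (19) now give

$$\langle\varphi\rangle\le\frac{\Lambda_{\rm obl}L+A_\theta L^{2/3}}{L-1}+A\theta+A_{L,\theta}\beta+o(1).$$

Choose $\theta$ small and then $L$ large, both independently of $\beta$. This proves (10), and hence (U). Property (L) is proved in Appendix G. ∎

## F Proofs of the adaptive theorems

### F.1 Upper bounds

For Theorem 2, the pointwise bound $\varphi\le(1+v)^2/v$ gives (10).

For Theorem 3, put

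$$q_0=\frac{2+3v}{2v},\qquad q(y)=q_0\Big(1-\frac y{2q_0}\Big)_+^2,\qquad\mathcal M_uq=\Big(1+\frac u2\Big)q+\frac u2yq'.$$

For $y\le2q_0$,

$$\varphi+\mathcal M_uq=\Big(1+\frac u2\Big)q_0-\frac{vy^2}4\Big(1-\frac{2+3u}{2+3v}\Big)\le\Lambda_{\rm ord}.$$

For $y>2q_0$, we have $\mathcal M_uq=0$ and $\varphi(u,y)\le\varphi(v,2q_0)=\Lambda_{\rm ord}$.

Let $\chi=y/(y+\theta)=1/(1+\theta x)$, so that $y\,d\chi/dy=\chi(1-\chi)$. The equation $-xf'(x)=\chi q$ defines a nonincreasing test function. By (9),

$$\varphi+\mathcal L_uf=\chi(\varphi+\mathcal M_uq)+(1-\chi)\Big(\varphi+\frac u2\chi q\Big)\le\Lambda_{\rm ord}+(1+v)\theta.$$

Here we used $(1-\chi)y\le\theta$ and $vq_0/2\le\Lambda_{\rm ord}$. In an ordered environment $-\alpha f'\ge0$, so Lemma 3 gives $\langle\mathcal L_uf\rangle\ge-A_\theta\beta-o(1)$. This proves (10).

### F.2 Steering environments

Set $(J_0,\gamma)=(1+v,\ 1+v)$ for Theorem 2 and $(J_0,\gamma)=(1+v/2,\ 1+3v/2)$ for Theorem 3. In both cases the claimed constant is $J_0\gamma/\rho$. Fix $\varepsilon\in(0,1/2)$ and put

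$$\beta_i=\frac{\Delta_i}{(1-\varepsilon)\gamma},\qquad\omega=\sqrt{\Delta_{\max}}\le\sigma^2/2.$$

Losses are Bernoulli. Arm 1 has mean $\sigma^2-\omega$, and arm $i$ has mean $\sigma^2-\omega+\delta_{t,i}$. Take $\delta_{t,i}=\omega$ when $y_{t,i}\ge1$. When $y_{t,i}<1$, take $\delta_{t,i}=-\omega$ for Theorem 2 and $\delta_{t,i}=0$ for Theorem 3. Then $v-2\rho\omega\le u_{t,i}\le v$.

We have $p_{t,i}\delta_{t,i}\ge\omega p_{t,i}-2\omega/(\rho\beta_i^2t)$. With (6) this gives $N=O_\Delta(\log T)$, so Lemma 3 applies.

Fix $i$ and let $J=\langle\alpha y^2\rangle$. We claim that, for small $\Delta_{\max}$ and large $T$,

$$J\ge(1-\varepsilon)J_0,\qquad J\ge(1-\varepsilon)\gamma\langle y^2\rangle.\tag{20}$$

By (7), these inequalities give $R_T^1\ge(1-\varepsilon)^2(J_0\gamma/\rho)H\log T$ and $R_T^1\ge\sum_i\Delta_iN_i$. They therefore prove (L).

By construction, $\alpha(y^2-1)\ge0$. Lemma 3 yields

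$$\langle|\alpha|\,|y^2-1|\rangle+\langle x\rangle\le J+o(1).\tag{21}$$

Note also that $\beta\le\beta/\omega\le A\omega$.

**Unrestricted feedback.** Here $|\alpha|=\omega/\beta$, so $\langle|y^2-1|\rangle\le A\omega J+o(1)$. Choose a test function with $-f'=x^{-2}$ for $x\ge1/2$ and $0\le-f'\le x^{-2}$ below $1/2$. Then $-\alpha f'\le\alpha y^2$.

The function $\mathcal L_uf$ equals $(1+u)y$ for $x\ge1/2$ and is bounded elsewhere. Hence $\mathcal L_uf\ge1+u-A|y^2-1|$. Lemma 3 and (21) give

$$J\ge1+v-A\omega(1+J)-o(1),\qquad\langle y^2\rangle\le1+A\omega J+o(1).$$

These imply (20) when $\omega$ is small.

**Ordered feedback.** Now (21) gives $\langle(y^2-1)^+\rangle\le A\omega J+o(1)$ and $\langle x\rangle\le J+o(1)$. For small $\theta$, choose test functions with

$$-f_1'=\frac1{x(1+\theta x)}\quad(x\ge1/2),\qquad-f_2'=\frac{1-\theta}{x^3}\quad(x\ge1-\theta/2).$$

Extend both so that $0\le-f_j'\le x^{-2}$ on $(0,1]$. Since $\alpha=0$ for $x>1$, we have $-\alpha f_j'\le\alpha y^2$. By (9), for all $x>0$,

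$$\mathcal L_uf_1\ge(1+u/2)(1-\theta x)-A_\theta(y^2-1)^+,$$

$$\mathcal L_uf_2\ge(1-\theta)(1+3u/2)y^2-A_\theta(y^2-1)^+.$$

Lemma 3 therefore gives

$$J\ge1+v/2-A\theta J-A_\theta\omega(1+J)-o(1),$$

$$J\ge(1-\theta)(1+3v/2-A\omega)\langle y^2\rangle-A_\theta\omega(1+J)-o(1).$$

Choose $\theta$ small and then $\omega$ small. The first inequality gives the first part of (20). It also bounds $J$ away from zero, so the second gives the remaining part. ∎

## G Gaps bounded below

We prove Proposition 1. In both parts $R_T\ge\sum_i\Delta_iN_i$, so (6) gives $N=O_\Delta(\log T)$. Take $\beta=\Delta_i$. Then $\alpha\ge1$, with equality in part (b).

Let $-f'=1/((x+\theta)(1+\theta x))$. Substituting $q=\chi/(1+\theta y)$ in (9) gives

$$y-\theta-\theta y^2\le-f'\le y,\qquad\Big(1+\frac u2\Big)(1-\theta x-2\theta y)\le\mathcal L_uf\le1+\frac v2.\tag{22}$$

**Part (a).** Lemma 3 and (22) give

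$$\langle y\rangle\le1+v/2+\theta+\theta\langle y^2\rangle+A_\theta\beta+o(1).$$

Insert this into Lemma 1, using (7) and $\sum_i\Delta_iN_i\le R_T$. For large $T$,

$$\big(1-(1+v)\theta\big)\frac{R_T}{\log T}\le\Big(\frac{(1+v)(1+v/2)}\rho+A\theta\Big)H+A_\theta.$$

The fraction on the right equals $C_{\rm obl}$. Choose $\theta$ small and then $\Delta_{\max}$ small.

**Part (b).** Now $\langle x\rangle\le1+o(1)$. The other two inequalities in (22) give

$$(1+A\theta)\langle y\rangle\ge1+v/2-A\theta-A_\theta\Delta_{\max}-o(1).$$

The test function $f=1/(x+\theta)$ satisfies $-f'\le y^2$ and $\mathcal L_uf\ge(1+u)(y-3\theta y^2)$. Thus

$$(1+A\theta)\langle y^2\rangle\ge(1+v-\rho\Delta_{\max})\langle y\rangle-A_\theta\Delta_{\max}-o(1).$$

By (7), arm $i$ contributes $\langle y^2\rangle/(\rho\Delta_i)$ to $R_T/\log T$. Choosing $\theta$ and then $\Delta_{\max}$ small proves (b). ∎

**Completion of Theorem 1.** Take i.i.d. Bernoulli losses with $\mu_1=\sigma^2-\Delta_{\max}$ and $\mu_i=\mu_1+\Delta_i$. For either estimator they satisfy the hypotheses of part (b), and $R_T=\sum_i\Delta_iN_i$. This is property (L). ∎
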